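# Minimax and efficient estimation of natural mediation effects in rare principal strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Li (2023) showed that natural mediation effects within a principal stratum can be estimated efficiently if the stratum has fixed positive probability and all six pairwise products of four nuisance errors are $o_p(n^{-1/2})$. We determine, up to logarithmic factors, the minimax rate for the complier natural direct and indirect effects as a function of the sample size, the complier proportion and the four Hölder indices. The mediator is categorical, and the distribution of the $q$ covariates is arbitrary. A single estimator attains the rate without knowing the proportion or the indices. Because monotonicity makes the principal score nonnegative, rarity of the stratum substitutes for smoothness. In a randomized trial with common smoothness $s$ and complier proportion of order $n^{-\gamma}$, $\gamma<1/2$, the threshold for efficient estimation is $s/q=\min\{1/4,(1-2\gamma)/(3-4\gamma)\}$. The earlier theorem covers $\gamma=0$ and $s/q>1/2$.

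## 1. Introduction

### 1.1 Background and motivation

When a treatment $Z$ is followed by a binary event $D$, a mediator $M$ and an outcome $Y$, the potential values of $D$ divide the population into principal strata (Frangakis and Rubin, 2002). Cheng and Li (2023) identified the natural direct and indirect effects in each stratum and derived their efficient influence function (EIF). Their Theorem 5 gives an efficient estimator when the $L_2$ errors of any two of the four nuisance estimates have product $o_p(n^{-1/2})$.

Each of these effects is a ratio whose denominator is the stratum proportion $\varepsilon$, which that theorem holds fixed. The stratum of most interest is often small.

**Example 1.** *(A small harmed stratum)* In the housing study analyzed by Cheng and Li, $n=5{,}882$ and the harmed stratum has estimated proportion $0.08$. An error of the benchmark size $n^{-1/4}\approx0.11$ in the principal score exceeds the mean of that score.

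**Example 2.** *(Encouragement with low uptake)* A randomized reminder may change the behavior of few recipients. Treatment receipt is then common in both arms, and the complier score is a small difference between two large probabilities.

We ask how accurately the effects can be estimated at each value of $\varepsilon$, and when efficient inference is possible.

### 1.2 Prior work and our contribution

Multiply robust estimation under principal ignorability originates with Jiang, Yang and Ding (2022). Recent work treats heterogeneous principal effects (Zhang, Doss and Huling, 2026), violations of principal ignorability (Chen, Harhay and Li, 2026), and additional robustness in ordinary mediation analysis (Qi and Zhang, 2026).

For functionals with two nuisance functions, the product condition is well understood. It cannot be improved from error bounds alone (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025), but it can be improved when the learner classes are known (Gu et al., 2026; Hu and Simchi-Levi, 2026). Under Hölder smoothness, the root-$n$ threshold is reached when the two indices sum to $q/2$ (Robins et al., 2008, 2009). Liu et al. (2017) attain this threshold with no smoothness of the covariate density.

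Vanishing denominators are familiar from weak instruments (Staiger and Stock, 1997), where Andrews and Armstrong (2017) exploit a known first-stage sign. We know of no minimax theory for principal effects that tracks the size of the stratum.

We make three contributions.

1. We find the minimax rate for every $\varepsilon$ and every choice of the four indices, up to logarithms (Theorems 2 and 3). For fixed $\varepsilon$ and equal indices, our estimator is efficient with half the smoothness that the product condition requires.
2. We locate the threshold for efficient estimation, and show that it can fall as the stratum becomes rarer (Corollary 1).
3. We show that monotonicity is responsible for this gain (Proposition 1). Cheng and Li note in their Remark 4 that their efficiency theory does not use the restriction that monotonicity places on the observed law. That restriction changes the minimax rate by a power of $n$.

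Several tools are borrowed. Fitting undersmoothed nuisance estimates on separate folds follows Newey and Robins (2018) and McClean et al. (2024). Our series for inverse probabilities is a scalar analogue of the higher-order corrections of Robins et al. (2008). Smoothing a doubly robust pseudo-outcome follows Kennedy (2023), and the removal of high-leverage points adapts Dunagan and Vempala (2004). The lower bound combines perturbations of the type in Robins et al. (2009) with moment matching (Wu and Yang, 2016). Zeng et al. (2024) and Aronow and Lopatto (2026) give related lower bounds for discrete and rough designs.

## 2. Notation, causal estimands and identification

We observe $n$ independent copies of $O=(X,Z,D,M,Y)$. The covariate $X$ has an arbitrary distribution on $[0,1]^q$, the variables $Z$ and $D$ are binary, $M$ lies in a finite set $\mathcal M$, and $|Y|\le1$. Write $\mathbb P_n$ for the sample mean and $\ell=\lceil\log n\rceil$.

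The potential values are $D_z$, $M_{zd}$ and $Y_{zdm}$, with $M_z=M_{zD_z}$ and $Y_{zm}=Y_{zD_zm}$. The stratum is $U=D_1D_0$, and compliers have $U=10$. The estimands are
$$
\theta^{(zz')}_{d_1d_0}=\mathbb E[Y_{zM_{z'}}\mid U=d_1d_0]
$$
and the principal natural indirect and direct effects
$$
\mathrm{PNIE}_{d_1d_0}=\theta^{(11)}_{d_1d_0}-\theta^{(10)}_{d_1d_0},\qquad \mathrm{PNDE}_{d_1d_0}=\theta^{(10)}_{d_1d_0}-\theta^{(00)}_{d_1d_0}.
$$
The nuisance functions are
$$
\begin{aligned}
\pi_z(x)&=P(Z=z\mid x),& p_{zd}(x)&=P(D=d\mid z,x),\\
r_{zd}(m,x)&=P(M=m\mid z,d,x),& \mu_{zd}(m,x)&=\mathbb E[Y\mid z,d,m,x].
\end{aligned}
$$

**Assumption 1.** *(Causal structure)* The observed variables equal the corresponding potential values. Either $D_1\ge D_0$ (standard monotonicity) or $D_0=0$ (strong monotonicity). For all values of the indices,
$$
\{D_z,M_{z'd},Y_{z''dm}\}\perp Z\mid X,\qquad \{M_{zd},Y_{z'dm}\}\perp U\mid X,\qquad M_{zd}\perp Y_{z'd'm}\mid Z,U,X.
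$$

**Assumption 2.** *(Positivity)* The functions $\pi_z$, $p_{zd}$ and $r_{zd}(m,\cdot)$ are at least $c_0>0$. The cell $(z,d)=(0,1)$ is exempt under strong monotonicity.

Assumption 1 collects Assumptions 1–5 of Cheng and Li. Assumption 2 is a uniform version of their overlap conditions. It keeps every stratum proportion away from zero except that of the compliers under standard monotonicity.

Call a function on $[0,1]^q$ *$s$-smooth* if its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $\Lambda$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$.

**Assumption 3.** *(Smoothness)* The functions $\pi_z$, $p_{zd}$, $r_{zd}(m,\cdot)$ and $\mu_{zd}(m,\cdot)$ are smooth with positive indices $s_\pi$, $s_p$, $s_r$ and $s_\mu$, respectively.

Fix a stratum $d_1d_0$ and a pair $(z,z')$. Abbreviate
$$
r_m=r_{z'd_{z'}}(m,\cdot),\qquad \mu_m=\mu_{zd_z}(m,\cdot),\qquad \eta=\sum_m r_m\mu_m .
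$$
The principal score is $e=k+k_1p_{11}+k_0p_{01}\ge0$. Here $(k,k_1,k_0)$ equals $(0,1,-1)$, $(1,-1,0)$ and $(0,0,1)$ for the strata $10$, $00$ and $11$.

Let $\mathcal P$ be the set of observed laws satisfying Assumptions 1–3 with $\varepsilon=\mathbb E[e(X)]>0$. By Theorem 1 of Cheng and Li,
$$
\theta:=\theta^{(zz')}_{d_1d_0}=\mathbb E[e(X)\eta(X)]/\varepsilon. \tag{1}
$$

Put $\alpha_\pi=s_\pi/q$, and define $\alpha_p,\alpha_r,\alpha_\mu$ likewise. Let
$$
\alpha_\eta=\min(\alpha_r,\alpha_\mu),\qquad \beta=\min(\alpha_\pi+\alpha_r,\ \alpha_\pi+\alpha_\mu,\ \alpha_r+\alpha_\mu).
$$
Our results are expressed through
$$
R_n(\varepsilon)=\frac{n^{-(\alpha_\pi+\alpha_p)}}{\varepsilon}+\min\left\{\frac{n^{-(\alpha_p+\alpha_\eta)}}{\varepsilon},\ (n\varepsilon)^{-\alpha_\eta/(1-\alpha_p)}\right\}+(n\varepsilon)^{-\beta}. \tag{2}
$$
The first, second and third terms are omitted when $\alpha_\pi+\alpha_p\ge1$, $\alpha_p+\alpha_\eta\ge1$ and $\beta\ge1$, respectively. A constant propensity score corresponds to $\alpha_\pi=\infty$.

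The constants $c$, $C$ and $n_0$ depend only on $q$, $|\mathcal M|$, $c_0$, $\Lambda$ and the four indices. They never depend on $\varepsilon$ or on the law of $X$.

## 3. Estimation of natural mediation effects

### 3.1 A product form of the efficient influence function

Define the inverse probabilities
$$
\omega^p_t=\frac1{\pi_t},\qquad \omega^r=\frac1{\pi_{z'}p_{z'd_{z'}}},\qquad \omega^\mu_m=\frac1{\pi_zp_{zd_z}r_{zd_z}(m,\cdot)}.
$$
With all functions evaluated at $X$, let
$$
\begin{aligned}
\delta&=k+\sum_{t=0,1}k_t\{p_{t1}+\mathbb I(Z=t)\,\omega^p_t(D-p_{t1})\},\\
\zeta&=\sum_m\mathbb I(Z=z,D=d_z,M=m)\,\omega^\mu_m r_m(Y-\mu_m)\\
&\quad+\mathbb I(Z=z',D=d_{z'})\,\omega^r\sum_m\mu_m\{\mathbb I(M=m)-r_m\},\\
\psi&=\delta\eta+e\zeta.
\end{aligned}\tag{3}
$$
After rearrangement, Theorem 3 of Cheng and Li states that the EIF of $\theta$ in the nonparametric model is $(\psi-\theta\delta)/\varepsilon$.

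We treat $p_{t1}$, $r_m$, $\mu_m$, each inverse probability and $e$ as separate *components*. No monomial in (3) contains a component twice. If the components are estimated independently, the bias of the result therefore depends only on their biases.

### 3.2 A blockwise estimator

Let $N$ be the number of monomials of degree less than $q$ in $q$ variables. Set $L=6N\ell^9$ and $V=(3|\mathcal M|+11)\ell^2$. Let $j_0$ and $j_1$ be the smallest integers with $2^{j_0q}\ge n^{1/4}$ and $2^{j_1q}\ge n$.

Consider a dyadic cube with corner $x_0$ and side $h$. For a unit with $X_i$ in this cube, let $v_i\in[0,1]^N$ be the vector of monomials of $(X_i-x_0)/h$. For a set $S$ of such units, put
$$
G_S=n^{-2}I+\sum_{i\in S}v_iv_i^\top .
$$

**Step 1 (Blocks).** Visit the dyadic cubes of side $2^{-j}$ for $j=j_1,j_1-1,\dots,j_0$. While the current cube contains at least $L$ unassigned units, take a set $S$ of $L$ of them. Remove from $S$, one at a time and updating $G_S$, any unit with $v_i^\top G_S^{-1}v_i>\ell^{-8}$. The remaining units form a *block* of level $j$, and keep the vectors $v_i$ of this cube. Removed units stay unassigned.

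**Step 2 (Folds).** Split each block $B$ into $V$ folds such that every fold $F$ satisfies $G_F\succeq G_B/(2V)$. Lemma S2 shows that this is possible. All choices in Steps 1 and 2 follow a fixed rule that uses only the covariates.

**Step 3 (Regressions).** To estimate $\mathbb E[T\mid\mathcal E,X]$ from a fold $F$, let $S$ be the units of $F$ for which the event $\mathcal E$ occurs. At $X_i$, $i\in B$, the estimate is
$$
\sum_{i'\in S}w_{ii'}T_{i'},\qquad w_{ii'}=v_i^\top G_S^{-1}v_{i'}.
$$
If $\max_{i\in B}v_i^\top G_S^{-1}v_i>\ell^{-5}$, set all weights to zero. This step gives $\hat p_{t1}$, $\hat r_m$ and $\hat\mu_m$.

**Step 4 (Inverse probabilities).** To estimate $1/g$, where $g=P(\mathcal E\mid X)$, apply Step 3 to the response $\mathbb I(\mathcal E)$ on each of $\ell^2$ whole folds. From the resulting $\hat g_1,\dots,\hat g_{\ell^2}$, form
$$
\hat\omega=1+\sum_{b=1}^{\ell^2}\prod_{a=1}^b(1-\hat g_a).
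$$

**Step 5 (Principal score).** Use $2\ell^2+2$ folds to estimate the components of $\delta$. Evaluate the resulting pseudo-outcome on one further fold, and apply Step 3 to it on that whole fold. This gives $\hat e$.

**Step 6 (Assembly).** For each fold $F$ of each block, estimate all components from mutually disjoint collections of the other folds of that block. The value of $V$ leaves enough folds. Substitute these estimates in (3) to obtain $\hat\psi_i$ and $\hat\delta_i$ for $i\in F$. Put $\hat\psi_i=\hat\delta_i=0$ for unassigned units.

The estimator $\hat\theta$ is $\mathbb P_n\hat\psi/\mathbb P_n\hat\delta$, truncated to $[-2,2]$ and set to zero if the denominator vanishes. It uses none of $\varepsilon$, $c_0$, $\Lambda$ or the smoothness indices.

**Remark 1.** Step 5 is the source of the gain for rare strata. The difference $\hat p_{11}-\hat p_{01}$ inherits the smoothing bias of both probabilities, however small $e$ is. Smoothing the pseudo-outcome incurs, to first order, only the bias of smoothing $e$ itself. Since $e\ge0$, this bias is small in every block where $e$ is small on average.

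### 3.3 Rates and efficient inference

**Theorem 1.** *(Uniform expansion)* For $n\ge n_0$ and every $P\in\mathcal P$,
$$
\mathbb E\big|\mathbb P_n(\hat\psi-\psi)\big|+\mathbb E\big|\mathbb P_n(\hat\delta-\delta)\big|\le C\big\{(n\ell)^{-1/2}+\ell^{16}\,\varepsilon R_n(\varepsilon)\big\}.
$$
Moreover, $\mathbb E\,\mathbb P_n\{(\hat\psi-\psi)^2+(\hat\delta-\delta)^2\}\le C\ell^{-5}$.

For inference, let $\sigma^2=\mathbb E(\psi-\theta\delta)^2$, so that the efficiency bound is $\sigma^2/\varepsilon^2$. Let $\hat\sigma^2(t)=\mathbb P_n(\hat\psi-t\hat\delta)^2$.

**Theorem 2.** *(Rate and efficiency)*

(a) For $n\ge n_0$ and every $P\in\mathcal P$,
$$
\mathbb E|\hat\theta-\theta|\le C\min\Big\{1,\ \frac1{\varepsilon\sqrt n}+\ell^{16}R_n(\varepsilon)\Big\}.
$$

(b) Along any sequence of laws in $\mathcal P$ with $\ell^{16}\varepsilon\sqrt n\,R_n(\varepsilon)\to0$ and $\varepsilon\sqrt n\to\infty$,
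$$
\varepsilon\sqrt n\,(\hat\theta-\theta)=\sqrt n\,\mathbb P_n(\psi-\theta\delta)+o_p(1). \tag{4}
$$
If also $\liminf\sigma>0$, then $\sqrt n\,(\mathbb P_n\hat\delta)(\hat\theta-\theta)/\hat\sigma(\hat\theta)\rightsquigarrow N(0,1)$.

(c) If $\ell^{16}\varepsilon\sqrt n\,R_n(\varepsilon)\to0$ and $\liminf\sigma>0$, then $\sqrt n\,\mathbb P_n(\hat\psi-\theta\hat\delta)/\hat\sigma(\theta)\rightsquigarrow N(0,1)$, however fast $\varepsilon$ tends to zero.

We call an estimator *efficient* if it satisfies (4), that is, if it is asymptotically linear with the EIF. Inverting the statistic in (c), as in Anderson and Rubin (1949), gives a valid confidence set even when the stratum is too small for consistent estimation. Taking differences gives the corresponding results for the PNIE and PNDE.

**Remark 2.** The minimax $L_2$ rate for a regression function with normalized index $\alpha$ is $n^{-\alpha/(1+2\alpha)}$ (Stone, 1982). At these rates, the product condition of Cheng and Li reads $\alpha\alpha'>1/4$ for each of the six pairs, which forces $\alpha+\alpha'>1$. For fixed $\varepsilon$, Theorem 2(b) needs only $\alpha+\alpha'>1/2$.

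## 4. Optimality and the role of monotonicity

In this section we consider compliers under standard monotonicity. We take $\mathcal M=\{0,1\}$, $c_0\le1/8$, and $\Lambda$ larger than a constant depending on $q$ and the indices. Let $\mathcal P(\varepsilon)$ be the laws in $\mathcal P$ whose complier proportion lies in $[\varepsilon,4\varepsilon]$.

**Theorem 3.** *(Minimax lower bound)* Let $\tau$ be $\theta^{(10)}_{10}$, $\mathrm{PNIE}_{10}$ or $\mathrm{PNDE}_{10}$. For $n\ge n_0$ and $0<\varepsilon\le1/32$,
$$
\inf_{\hat\tau}\sup_{P\in\mathcal P(\varepsilon)}P\left(|\hat\tau-\tau|\ge c\left[\min\Big\{1,\frac1{\varepsilon\sqrt n}\Big\}+\frac{\min\{1,R_n(\varepsilon)\}}{\ell^2}\right]\right)\ge\frac14 .
$$
With $\alpha_\pi=\infty$ in (2), the bound holds over the laws in $\mathcal P(\varepsilon)$ with $\pi_1\equiv1/2$.

Theorems 2 and 3 show that the minimax rate is
$$
\min\{1,\ (\varepsilon\sqrt n)^{-1}+R_n(\varepsilon)\}
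$$
up to powers of $\log n$. The middle term of (2) switches to its second form when $\varepsilon<n^{-\alpha_p}$. Below that level, nonnegativity constrains the principal score more than smoothness does.

**Corollary 1.** *(Threshold for efficiency)* Let $\varepsilon=n^{-\gamma}/32$ with $0\le\gamma<1/2$, and put $u_\gamma=(1-2\gamma)/(2-2\gamma)$. For each estimand in Theorem 3, the estimator of Section 3.2 is efficient uniformly over $\mathcal P(\varepsilon)$ if
$$
\alpha_\pi+\alpha_p>\tfrac12,\qquad \alpha_\eta>\min\{\tfrac12-\alpha_p,\ u_\gamma(1-\alpha_p)\},\qquad \beta>u_\gamma. \tag{5}
$$
If any of these inequalities is strictly reversed, no estimator has error $O_p\{(\varepsilon\sqrt n)^{-1}\}$ uniformly over $\mathcal P(\varepsilon)$. When $\pi_1\equiv1/2$ and $s_p=s_r=s_\mu=s$, condition (5) becomes
$$
\frac sq>\min\Big\{\frac14,\ \frac{1-2\gamma}{3-4\gamma}\Big\}.
$$

The last threshold is constant for $\gamma\le1/4$ and then decreases to zero as $\gamma$ approaches $1/2$. This decrease is not merely a consequence of aiming at a slower rate. To see this, let $\mathcal P^\circ(\varepsilon)$ be the class of observed laws obtained from $\mathcal P(\varepsilon)$ by dropping the restriction $p_{11}\ge p_{01}$. On this class, define $\theta=\theta^{(10)}_{10}$ by (1) and continue to require $|\theta|\le1$.

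**Proposition 1.** *(Rate without monotonicity)* If $\alpha_p+\alpha_\eta<1$, $\varepsilon\le1/32$ and $\varepsilon\sqrt n\to\infty$, then for all large $n$,
$$
\inf_{\tilde\theta}\sup_{P\in\mathcal P^\circ(\varepsilon):\,\pi_1\equiv1/2}P\left(|\tilde\theta-\theta|\ge \frac{c}{\ell^2}\min\Big\{1,\frac{n^{-(\alpha_p+\alpha_\eta)}}{\varepsilon}\Big\}\right)\ge\frac14 .
$$

For illustration, take a randomized trial with five covariates, Lipschitz nuisance functions and $\varepsilon\asymp n^{-2/5}$. Our estimator is efficient and converges at rate $n^{-1/10}$. Without the monotonicity restriction, no estimator converges uniformly at any polynomial rate. At minimax nuisance rates, the product remainder of Cheng and Li is of order $n^{-2/7}$, which exceeds the denominator $\varepsilon$.

## 5. Discussion

The size of a principal stratum affects both the attainable accuracy and the smoothness needed to attain it. The only condition in (5) that never relaxes is $\alpha_\pi+\alpha_p>1/2$, which controls confounding of the effect of $Z$ on $D$. Randomization removes this condition.

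The results have limits. Theorem 5 of Cheng and Li also allows continuous mediators and learners that exploit structure other than Hölder smoothness, and we do not improve it in those settings. Our upper and lower bounds differ by logarithmic factors, so equality in (5) is unresolved. The powers of $\log n$ in Section 3.2 were chosen to simplify the proofs and are far too large for practical use.

# Supplementary Material

## A. Proofs and technical details

Throughout, $n\ge n_0$. In Sections A.1 and A.2 we replace every index above $q$ by $q$. This changes $\Lambda$ by a constant factor and leaves (2) unchanged. Until the end of the proof of Theorem 1, probabilities and expectations are conditional on $X_1,\dots,X_n$. The blocks and folds are then fixed, and the units are independent.

### A.1 Blocks and local estimates

**Lemma S1.** Suppose $v_i^\top G_S^{-1}v_i\le1/y$ for all $i\in S$. Form $S'$ by keeping each unit of $S$ independently with probability at least $g\in(0,1]$. Then $G_{S'}\succeq(g/2)G_S$ with probability at least $1-N\exp(-gy/8)$.

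*Proof.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, whose expectation has smallest eigenvalue $\nu$. The smallest eigenvalue of the sum is at most $\nu/2$ with probability at most $N\exp\{-\nu/(8R)\}$.

Apply this to $G_S^{-1/2}G_{S'}G_S^{-1/2}$. Its random summands have norm at most $1/y$. Its deterministic part $n^{-2}G_S^{-1}\preceq I$ splits into $\lceil y\rceil$ equal summands of norm at most $1/y$. Its expectation is at least $gI$. $\square$

**Lemma S2.** Each block has between $L/2$ and $L$ units. There are at most $2^{q+1}2^{jq}$ blocks of level $j$, and at most $2^qn^{1/4}L$ units remain unassigned. Step 2 is feasible.

*Proof.* Removing unit $i$ multiplies $\det G_S$ by $1-v_i^\top G_S^{-1}v_i<\exp(-\ell^{-8})$. At all times,
$$
n^{-2N}\le\det G_S\le(\operatorname{tr}G_S/N)^N\le(L+1)^N\le n^N .
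$$
Hence at most $3N\ell^9=L/2$ units are removed.

After a cube has been visited, it contains fewer than $L$ unassigned units. A cube of level $j<j_1$ therefore starts with fewer than $2^qL$ such units and yields at most $2^{q+1}$ blocks. At level $j_1$ there are at most $n\le2^{j_1q}$ blocks. At the end, fewer than $2^{j_0q}L\le2^qn^{1/4}L$ units are unassigned.

Finally, assign the units of a block to folds independently and uniformly. By Lemma S1, the requirement of Step 2 fails with probability at most $VN\exp\{-\ell^8/(8V)\}<1$. So a valid split exists. $\square$

**Lemma S3.** Consider a block $B$ of level $j$. Put $\kappa=2^{jq}$ and $S_B=\sum_{i\in B}e(X_i)$. The following hold at every $X_i$ with $i\in B$.

(a) Every estimated component has mean squared error at most $C\ell^{-5}$.

(b) The absolute bias of each estimate below is at most $C\ell^2\kappa^{-\alpha}$, with $\alpha$ as shown.

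| Estimate | $\hat p_{t1}$ | $\hat r_m$ | $\hat\mu_m$ | $\hat\omega^p_t$ | $\hat\omega^r$ | $\hat\omega^\mu_m$ |
|---|---|---|---|---|---|---|
| $\alpha$ | $\alpha_p$ | $\alpha_r$ | $\alpha_\mu$ | $\alpha_\pi$ | $\min(\alpha_\pi,\alpha_p)$ | $\min(\alpha_\pi,\alpha_p,\alpha_r)$ |

(c) $|\mathbb E\hat e-e|\le C\ell^2\min(\kappa^{-\alpha_p},S_B)+C\ell^6\kappa^{-\alpha_\pi-\alpha_p}$.

*Proof.* We have $n^{1/4}\le\kappa\le2^qn$. Thus $1/n\le C\kappa^{-\alpha}$ for $\alpha\le1$, and $\kappa^{-\alpha}$ times any fixed power of $\ell$ tends to zero.

*Regressions.* Step 2 gives $v_i^\top G_F^{-1}v_i\le2V\ell^{-8}$ for all $i\in B$. Each event used in Step 3 has conditional probability at least $c_0^3$. By Lemma S1, outside an event of probability at most $N\exp(-c\ell^6)\le1/n$,
$$
\max_{i\in B}v_i^\top G_S^{-1}v_i\le4Vc_0^{-3}\ell^{-8}\le\ell^{-5}.
$$
For a whole fold this inequality always holds. When it holds, put $a_i=G_S^{-1}v_i$. Then
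$$
\sum_{i'}w_{ii'}^2+n^{-2}\|a_i\|^2=v_i^\top a_i\le\ell^{-5},\qquad \sum_{i'}w_{ii'}v_{i'}=v_i-n^{-2}a_i .
$$
It follows that
$$
\sum_{i'}w_{ii'}^2\le\ell^{-5},\qquad \sum_{i'}|w_{ii'}|\le(L\ell^{-5})^{1/2}\le C\ell^2,\qquad \Big\|\sum_{i'}w_{ii'}v_{i'}-v_i\Big\|\le\frac1n. \tag{S1}
$$

Let $f$ be smooth with index $q\alpha\le q$. On the cube of the block, $f$ is within $C\kappa^{-\alpha}$ of its Taylor polynomial at the corner. This polynomial has degree less than $q$ and bounded coefficients in the rescaled monomials. By (S1),
$$
\Big|\sum_{i'}w_{ii'}f(X_{i'})-f(X_i)\Big|\le C\ell^2\kappa^{-\alpha}. \tag{S2}
$$
Now take $f=\mathbb E[T\mid\mathcal E,X]$. Given $S$, the responses are independent, bounded by one, and have means $f(X_{i'})$. The conditional variance of the estimate is therefore at most $\ell^{-5}$, and (S2) bounds its conditional bias. If the weights are set to zero, the error is at most one. This proves (a) and (b) for Step 3.

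*Inverse probabilities.* Each probability $g$ in Step 4 lies in $[c_0^3,1]$. As a product of smooth functions, it has the normalized index $\alpha$ listed in (b). Put $\varrho=1-c_0^3/2$. The preceding paragraph gives $\{\mathbb E(1-\hat g_a)^2\}^{1/2}\le\varrho$. We have the telescoping identity
$$
\prod_{a\le b}(1-\hat g_a)-(1-g)^b=\sum_{a\le b}(1-g)^{a-1}(g-\hat g_a)\prod_{a<a'\le b}(1-\hat g_{a'}).
$$
By independence of the folds, this difference has mean at most $Cb\varrho^{b-1}\ell^2\kappa^{-\alpha}$ in absolute value, and $L_2$ norm at most $Cb\varrho^{b-1}\ell^{-5/2}$. Both bounds are summable in $b$. Also, $\sum_{b>\ell^2}(1-g)^b\le1/n$. Since $1/g=\sum_{b\ge0}(1-g)^b$, parts (a) and (b) follow for Step 4.

*Principal score.* Given its estimated components, the pseudo-outcome $\hat\delta$ has mean $e+Q^\delta$, where
$$
Q^\delta=\sum_tk_t(\hat\omega^p_t/\omega^p_t-1)(p_{t1}-\hat p_{t1}). \tag{S3}
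$$
The two factors in each summand are independent, so
$$
|\mathbb EQ^\delta|\le C\ell^4\kappa^{-\alpha_\pi-\alpha_p},\qquad \mathbb E(Q^\delta)^2\le C\ell^{-10}. \tag{S4}
$$
Writing $e_i=e(X_i)$, decompose
$$
\hat e(X_i)-e_i=\sum_{i'}w_{ii'}(\hat\delta_{i'}-e_{i'}-Q^\delta_{i'})+\sum_{i'}w_{ii'}Q^\delta_{i'}+\Big(\sum_{i'}w_{ii'}e_{i'}-e_i\Big).
$$

In the first sum, the variables in parentheses are centered and uncorrelated, with bounded second moments. The sum therefore has mean zero and variance at most $C\ell^{-5}$.

By (S1) and (S4), the second sum has mean at most $C\ell^6\kappa^{-\alpha_\pi-\alpha_p}$ in absolute value, and $L_2$ norm at most $C\ell^{-3}$.

The third term is deterministic. Its absolute value is at most $C\ell^2\kappa^{-\alpha_p}$ by (S2). It is also at most $2S_B$, because $|w_{ii'}|\le1$ and $e\ge0$. This proves (c), and (a) for $\hat e$. $\square$

### A.2 The uniform expansion (Theorem 1)

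***Proof of Theorem 1.*** Fix a unit $i$ in a fold $F$ of a block $B$. Given the other folds, $\hat\zeta$ has mean $\eta-\hat\eta+Q^\zeta$, where $\hat\eta=\sum_m\hat r_m\hat\mu_m$ and
$$
Q^\zeta=\sum_m\Big\{\Big(\frac{\hat\omega^\mu_m}{\omega^\mu_m}-1\Big)\hat r_m(\mu_m-\hat\mu_m)+\Big(\frac{\hat\omega^r}{\omega^r}-1\Big)\hat\mu_m(r_m-\hat r_m)-(r_m-\hat r_m)(\mu_m-\hat\mu_m)\Big\}.
$$
Since $\psi$ has mean $e\eta$, the conditional mean of $\xi_i=\hat\psi_i-\psi_i$ is
$$
Q_i=Q^\delta\hat\eta+(\hat e-e)(\eta-\hat\eta)+\hat e\,Q^\zeta, \tag{S5}
$$
with all functions evaluated at $X_i$.

*Variance.* Write each estimated component as its true value plus an error. Then $\xi_i$ is a sum of boundedly many terms. Each term is a bounded function of $O_i$ times a product of one or more independent errors. By (S3) and (S5), each term of $Q_i$ contains at least two independent errors. Lemma S3(a) gives
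$$
\mathbb E\xi_i^2\le C\ell^{-5},\qquad \mathbb EQ_i^2\le C\ell^{-10}. \tag{S6}
$$
Within a fold, the variables $\xi_i-Q_i$ are centered and uncorrelated. Applying the Cauchy–Schwarz inequality over the $V$ folds, and over the units for $\sum_iQ_i$, gives
$$
\mathbb E\Big(\sum_{i\in B}\xi_i\Big)^2\le CV|B|\ell^{-5}+C|B|^2\ell^{-10}\le C|B|/\ell .
$$
The blocks are independent. Hence the sum of $\xi_i$ over all assigned units has variance at most $Cn/\ell$.

*Bias within a block.* By independence and Lemma S3,
$$
\begin{aligned}
|\mathbb E(\eta-\hat\eta)|&\le C\ell^2\kappa^{-\alpha_\eta}\le C,\\
|\mathbb EQ^\zeta|&\le C\ell^4(\kappa^{-\alpha_p-\alpha_\eta}+\kappa^{-\beta})\le C,\\
|\mathbb E\hat e|&\le C\ell^2\min(1,S_B)+C\ell^6\kappa^{-\alpha_\pi-\alpha_p}.
\end{aligned}
$$
The two factors of each product in (S5) are independent. Combine these bounds with (S4), Lemma S3(c) and the inequality $\kappa^{-\alpha_p}\min(1,S_B)\le\min(\kappa^{-\alpha_p},S_B)$. This gives
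$$
|\mathbb E\xi_i|\le C\ell^6\big\{\kappa^{-\alpha_\pi-\alpha_p}+\min(\kappa^{-\alpha_p},S_B)\kappa^{-\alpha_\eta}+\min(1,S_B)\kappa^{-\beta}\big\}.
$$

*Summation over blocks.* Let $S_+=\sum_{i\le n}e(X_i)$. Since $e\ge0$, we have $\sum_BS_B\le S_+$. There are at most $C\ell$ levels, at most $C\kappa$ blocks at each level, and at most $C\ell^9$ units in each block. The total absolute bias is therefore at most
$$
C\ell^{16}\max_{1\le\kappa\le2^qn}\big\{\kappa^{1-\alpha_\pi-\alpha_p}+\min(\kappa^{1-\alpha_p},S_+)\kappa^{-\alpha_\eta}+\min(\kappa,S_+)\kappa^{-\beta}\big\}. \tag{S7}
$$
Any term in braces whose counterpart is omitted from (2) is at most one. The others are bounded as follows, using $\min(x,y)\le x^ty^{1-t}$ for $0\le t\le1$.

- The first is at most $Cn^{1-\alpha_\pi-\alpha_p}$.
- The second is at most $Cn^{1-\alpha_p-\alpha_\eta}$. Taking $t=\alpha_\eta/(1-\alpha_p)$ shows that it is also at most $S_+^{1-\alpha_\eta/(1-\alpha_p)}$.
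- The third is at most $S_+^{1-\beta}$, on taking $t=\beta$.

Now average over the covariates. Since $\mathbb ES_+=n\varepsilon$, Jensen's inequality bounds the expectation of (S7) by $C\ell^{16}\{1+n\varepsilon R_n(\varepsilon)\}$.

As $\psi$ is bounded, unassigned units contribute at most $Cn^{1/4}\ell^9$ to $|\sum_i\xi_i|$. Adding the variance, bias and unassigned contributions and dividing by $n$ proves the first assertion for $\psi$. The same argument applies to $\delta$, with $Q^\delta$ in place of (S5). The second assertion follows from (S6), its analogue for $\delta$, and the count of unassigned units. $\square$

### A.3 Rates and inference (Theorem 2)

***Proof of Theorem 2.*** Put $\hat\varepsilon=\mathbb P_n\hat\delta$. The variables $\psi$ and $\delta$ are uniformly bounded, with $\mathbb E\delta=\varepsilon$ and $\mathbb E(\psi-\theta\delta)=0$. Also, $|\theta|\le1$.

If $\hat\varepsilon\ge\varepsilon/2$, then $|\hat\theta-\theta|\le2|\mathbb P_n(\hat\psi-\theta\hat\delta)|/\varepsilon$. Otherwise, $|\hat\theta-\theta|\le3\le6|\hat\varepsilon-\varepsilon|/\varepsilon$. By Theorem 1, both numerators have expectation at most $C\{n^{-1/2}+\ell^{16}\varepsilon R_n(\varepsilon)\}$. This proves (a).

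If $\ell^{16}\varepsilon\sqrt nR_n(\varepsilon)\to0$, Theorem 1 and Chebyshev's inequality give
$$
\sqrt n\,\mathbb P_n(\hat\psi-\theta\hat\delta)=\sqrt n\,\mathbb P_n(\psi-\theta\delta)+o_p(1),\qquad \hat\sigma(\theta)-\sigma=o_p(1).
$$
Part (c) follows from the central limit theorem for bounded triangular arrays.

If also $\varepsilon\sqrt n\to\infty$, then $\hat\varepsilon/\varepsilon\to1$ in probability. The untruncated ratio then satisfies (4). In particular it is consistent, so truncation is inactive with probability tending to one. Finally,
$$
|\hat\sigma(\hat\theta)-\hat\sigma(\theta)|\le|\hat\theta-\theta|(\mathbb P_n\hat\delta^2)^{1/2}=o_p(1),
$$
which completes (b). $\square$

### A.4 The minimax lower bound (Theorem 3)

**Lemma S4.** There are a random variable $W\in[0,1]$ and a function $\varsigma:[0,1]\to\{-1,1\}$ such that
$$
\mathbb E[\varsigma(W)W^b]=0\quad(2\le b\le\ell),\qquad \Delta:=\mathbb E[\varsigma(W)W]\ge\frac1{2\ell^2}.
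$$

*Proof.* Markov's inequality for polynomials states that $|f'(0)|\le2\ell^2\sup_{[0,1]}|f|$ when $f$ has degree at most $\ell$. Hence the uniform distance $\Delta$ from the function $w$ to the span of $w^2,\dots,w^\ell$ is at least $1/(2\ell^2)$.

By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ of total variation one annihilates this span and has $\int w\,d\nu=\Delta$. Take $W\sim|\nu|$ and $\varsigma=d\nu/d|\nu|$. $\square$

***Proof of Theorem 3.*** Every observed law with $p_{11}\ge p_{01}$ is compatible with Assumption 1. To see this, generate $Z$, $D$, $M$ and $Y$ from their conditional laws with independent uniform errors. Set $D_z=1$ when the error for $D$ is at most $p_{z1}(X)$. It therefore suffices to construct observed laws.

*Part 1: baseline functions.* Let $x^\dagger=(2/3,\dots,2/3)$ and $x^\ddagger=(1,\dots,1)$. Fix infinitely differentiable functions $\chi_1,\chi_2$ with values in $[0,1]$ and disjoint supports. Require $\chi_1=1$ on $[0,1/3]^q$, $\chi_2(x^\dagger)=1$, and $\chi_1(x^\ddagger)=\chi_2(x^\ddagger)=0$.

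Let $Y$ be binary. For $0<a\le1/8$, set
$$
\pi_1=p_{01}=\tfrac12,\qquad p_{11}=\tfrac12+a\chi_1+\tfrac18\chi_2,\qquad r_{11}(1,\cdot)=\tfrac14,\qquad \mu_{11}(1,\cdot)=\tfrac12\chi_1 .
$$
All other $r_{zd}(1,\cdot)$ equal $1/2$, and all other outcome means are zero. For these laws and the perturbations below, the estimand is, up to sign,
$$
\tau=\frac{\mathbb E[e(X)f(X)]}{\mathbb E[e(X)]},\qquad f=\{r_{00}(1,\cdot)-\iota\, r_{11}(1,\cdot)\}\,\mu_{11}(1,\cdot).
$$
Here $\iota=1$ for the PNIE and $\iota=0$ for the other two estimands. At baseline, $f$ equals $f_0=1/4-\iota/8$ on $[0,1/3]^q$ and vanishes at $x^\dagger$.

*Part 2: the sampling term.* Put mass $1/2$ at each of $0$ and $x^\dagger$. With $t=\min\{\varepsilon,1/(10\sqrt n)\}$, replace $p_{11}$ by
$$
\tfrac12+(2\varepsilon\pm t)\chi_1+(2\varepsilon\mp t)\chi_2 .
$$
Both laws have complier proportion $2\varepsilon$, and their values of $\tau$ differ by $f_0t/(2\varepsilon)$. The Kullback–Leibler divergence between their $n$-fold products is at most $10nt^2\le1/10$. By Pinsker's inequality, their total variation distance is below $1/4$. Hence any estimator errs by at least $c\min\{1,1/(\varepsilon\sqrt n)\}$ with probability at least $1/4$ under one of them.

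This proves the theorem when $\varepsilon<n^{-1/2}$, so assume $\varepsilon\ge n^{-1/2}$ from now on. It remains to treat each pair of nuisance functions whose normalized indices satisfy $\alpha+\alpha'<1$.

*Part 3: perturbations.* Choose a mass $\rho$ and the level $a$ as follows.

- For $(\pi,p)$, take $\rho=1/2$ and $a=\varepsilon$.
- For $(\pi,r)$, $(\pi,\mu)$ and $(r,\mu)$, take $\rho=8\varepsilon$ and $a=1/8$.
- For $(p,r)$ and $(p,\mu)$, let $K_*=\min\{n,(n\varepsilon)^{1/(1-\alpha_p)}\}$, and take $\rho=K_*/(2n)$ and $a=n\varepsilon/(8K_*)$.

In every case, $\rho\le1/2$, $a\le1/8$ and $\rho a\le\varepsilon$. Put $K=\lceil n\rho\rceil$, $A=c_1K^{-\alpha}$ and $A'=c_1K^{-\alpha'}$, where $c_1$ is a small constant. For the pair $(\pi,p)$, use instead $A'=c_1\min(K^{-\alpha'},\varepsilon K^{\alpha})$.

In the three cases above, $\rho AA'/\varepsilon$ is at least a constant times, respectively,
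$$
\min\Big\{1,\frac{n^{-\alpha_\pi-\alpha_p}}\varepsilon\Big\},\qquad (n\varepsilon)^{-\alpha-\alpha'},\qquad \frac{K_*^{1-\alpha_p-\alpha'}}{n\varepsilon}=\min\Big\{\frac{n^{-\alpha_p-\alpha'}}\varepsilon,\ (n\varepsilon)^{-\alpha'/(1-\alpha_p)}\Big\}. \tag{S8}
$$
These account for all the terms of (2).

Choose $K$ disjoint cubes in $[0,1/3]^q$, with sides of order $K^{-1/q}$ and centers $x_1,\dots,x_K$. For signs $\lambda_j,\lambda_j'$, write $y=A\lambda_j$ and $y'=A'\lambda_j'$. Change the baseline values at $x_j$ as in the following table. Its last column is used in Part 5.

| Pair | Changed values at $x_j$ | $e(x_j)$ | $\Gamma$ |
|---|---|---|---|
| $(\pi,p)$ | $\pi_1=\frac{1+y}2,\ \ p_{11}=\frac12+a+\frac{y'}{1+y},\ \ p_{01}=\frac12+\frac{y'}{1-y}$ | $a-\frac{2yy'}{1-A^2}$ | $-\frac{2(f_0-\tau_0)}{1-A^2}$ |
| $(\pi,r)$ | $\pi_0=\frac{1+y}2,\ \ r_{00}(1)=\frac12+\frac{y'}{1+y}$ | $a$ | $-\frac{a}{2(1-A^2)}$ |
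| $(\pi,\mu)$ | $\pi_1=\frac{1+y}2,\ \ \mu_{11}(1)=\frac12+\frac{y'}{1+y}$ | $a$ | $-\frac{2af_0}{1-A^2}$ |
| $(r,\mu)$ | $r_{00}(1)=\frac12+y,\ \ \mu_{11}(1)=\frac12+y'$ | $a$ | $a$ |
| $(p,r)$ | $p_{11}=\frac12+a+y,\ \ r_{00}(1)=\frac12+y'$ | $a+y$ | $\frac12$ |
| $(p,\mu)$ | $p_{01}=\frac12-y,\ \ \mu_{11}(1)=\frac12+y'$ | $a+y$ | $2f_0$ |

For small $c_1$, we have $a/2\le e(x_j)\le3a/2$. In the first row this follows from $AA'\le c_1^2\varepsilon$. In the last two rows it follows from $a\ge K_*^{-\alpha_p}/8$.

Extend each change to its cube by multiplying it by a rescaled copy of one smooth bump. The bump takes values in $[0,1]$, equals one at the center, and vanishes near the boundary. The changes have sizes at most $A$ and $2A'$, so Assumption 3 holds. At every point, the vector of nuisance values is a convex combination of its baseline and changed values. Hence Assumption 2 and $p_{11}\ge p_{01}$ also hold.

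In every row, *the probability mass function of $(Z,D,M,Y)$ given $X=x_j$ is affine in $(\lambda_j,\lambda_j')$.* In the first three rows, the denominators cancel against the treatment probabilities. In the last three, the two signs act in different treatment arms.

*Part 4: two priors that the data cannot distinguish.* Draw $W_1,\dots,W_K$ independently as in Lemma S4, and draw independent uniform signs $\lambda_j$. Under the priors $\Pi_+$ and $\Pi_-$, set $\lambda'_j=\pm\varsigma(W_j)\lambda_j$.

Give $X$ mass $\rho W_j/K$ at $x_j$, mass $16\varepsilon$ at $x^\dagger$, and its remaining mass at $x^\ddagger$. Then
$$
\mathbb E[e(X)]=2\varepsilon+\frac\rho K\sum_jW_je(x_j)\in[2\varepsilon,4\varepsilon],
$$
so both priors are supported on $\mathcal P(\varepsilon)$.

An observation can be generated by first drawing a label. Each label $j\le K$ has probability $\rho/K$. Given this label, $X=x_j$ with probability $W_j$, and $X=x^\ddagger$ otherwise. A last label, of probability $1-\rho$, produces an observation whose law does not depend on the prior variables. Revealing the labels can only increase the total variation distance between the two mixtures. Given the labels, groups with different labels are independent under each mixture.

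Suppose that label $j$ occurs $b\le\ell$ times. By the affine property and $\lambda_j^2=\lambda_j'^2=1$, the likelihood of this group has the form
$$
H_0(W_j)+\lambda_jH_1(W_j)+\lambda_j'H_2(W_j)+\lambda_j\lambda_j'H_3(W_j),
$$
where $H_0,\dots,H_3$ are polynomials of degree at most $b$. The product $\lambda_j\lambda_j'$ requires at least two observations at $x_j$, so $W_j^2$ divides $H_3$.

Under either prior, the middle two terms have mean zero by symmetry. The last has mean $\pm\mathbb E[\varsigma(W)H_3(W)]=0$ by Lemma S4. Thus the mixtures agree unless some label $j\le K$ occurs more than $\ell$ times. Since $n\rho/K\le1$, their total variation distance is at most
$$
K\binom n{\ell+1}\Big(\frac\rho K\Big)^{\ell+1}\le\frac n{(\ell+1)!}\longrightarrow0 .
$$

*Part 5: separation of the estimands.* Let $\bar F$ be the average of $e(x_j)f(x_j)$ over the four sign pairs. The corresponding average of $e(x_j)$ is $a$. Define
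$$
\tau_0=\frac{\rho\bar F\,\mathbb EW}{2\varepsilon+\rho a\,\mathbb EW}\in[0,1/3]
$$
and
$$
T=(\tau-\tau_0)\,\mathbb E[e(X)]=\frac\rho K\sum_jW_je(x_j)\{f(x_j)-\tau_0\}-2\varepsilon\tau_0 .
$$
The coefficient of $\lambda_j\lambda_j'$ in $e(x_j)\{f(x_j)-\tau_0\}$ is $\Gamma AA'$, with $\Gamma$ as in the table. This follows from $1/(1+y)=(1-y)/(1-A^2)$.

In the first row, $\bar F=af_0$, so $\tau_0\le f_0/3$. In the next three rows, $a=1/8$. Hence $|\Gamma|\ge c$ in every row.

By the choice of $\tau_0$, the mean of $T$ under $\Pi_\pm$ is $\pm\rho\Delta\Gamma AA'$. Its variance is at most $\rho^2/K\le1/n$. Put $\vartheta=\rho\Delta|\Gamma|AA'$. If $\vartheta<20/\sqrt n$, Part 2 already gives a lower bound of order $\vartheta/\varepsilon$.

Suppose instead that $\vartheta\ge20/\sqrt n$. By Chebyshev's inequality, $T$ is within $\vartheta/2$ of its mean with probability at least $0.99$ under each prior. On these events, $\tau$ lies on opposite sides of $\tau_0$ under the two priors, at distance at least $\vartheta/(8\varepsilon)$.

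Any estimator $\hat\tau$ yields a test between the priors through the sign of $\hat\tau-\tau_0$. By Part 4, the two error probabilities of this test sum to at least $1-n/(\ell+1)!$. Therefore
$$
2\sup_{P\in\mathcal P(\varepsilon)}P\{|\hat\tau-\tau|\ge\vartheta/(8\varepsilon)\}+0.02\ge1-\frac n{(\ell+1)!},
$$
and the supremum is at least $1/4$.

Since $\Delta\ge1/(2\ell^2)$, the theorem follows from (S8) by taking the largest of the bounds obtained. Part 2 and the last three rows of the table keep $\pi_1\equiv1/2$, which proves the final statement. $\square$

### A.5 The threshold and the role of monotonicity (Corollary 1 and Proposition 1)

***Proof of Corollary 1.*** The sampling term $(\varepsilon\sqrt n)^{-1}$ is of order $n^{-(1/2-\gamma)}$. When present, the three terms of (2) decay with exponents
$$
\alpha_\pi+\alpha_p-\gamma,\qquad \max\Big\{\alpha_p+\alpha_\eta-\gamma,\ \frac{(1-\gamma)\alpha_\eta}{1-\alpha_p}\Big\},\qquad (1-\gamma)\beta .
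$$
Condition (5) says that each exponent exceeds $1/2-\gamma$. For an omitted term, the corresponding inequality holds automatically. Theorem 2(b) then applies along every sequence of laws in $\mathcal P(\varepsilon)$.

If an inequality is strictly reversed, the corresponding term is present and its exponent is below $1/2-\gamma$. Theorem 3 then excludes the rate $(\varepsilon\sqrt n)^{-1}$.

For $\alpha_\pi=\infty$ and a common index $\alpha$, condition (5) reads $\alpha>\min\{1/4,u_\gamma/(1+u_\gamma)\}$ and $\alpha>u_\gamma/2$. Since $u_\gamma\le1/2$, the first inequality implies the second. Finally, $u_\gamma/(1+u_\gamma)=(1-2\gamma)/(3-4\gamma)$. $\square$

***Proof of Proposition 1.*** Take $\iota=0$, and use the row $(p,r)$ or $(p,\mu)$ for which $\alpha'=\alpha_\eta$. Now choose
$$
\rho=\tfrac12,\qquad a=\varepsilon,\qquad K=\lceil n/2\rceil,\qquad A=c_1K^{-\alpha_p},\qquad A'=c_1\min(K^{-\alpha_\eta},\varepsilon K^{\alpha_p}).
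$$
Assumptions 2 and 3 still hold, although $e(x_j)=\varepsilon+A\lambda_j$ may be negative.

Under either prior, the denominator $\mathbb E[e(X)]$ has mean in $[2\varepsilon,5\varepsilon/2]$. The numerator $\mathbb E[e(X)f(X)]$ has mean at most $\varepsilon/2$ in absolute value. Both have variance at most $1/n$. Since $\varepsilon\sqrt n\to\infty$, the law belongs to $\mathcal P^\circ(\varepsilon)$ with prior probability tending to one.

Here $\bar F=af_0$, so $\tau_0\in[0,1/3]$ as before. The total variation bound of Part 4 and the mean and variance of $T$ in Part 5 do not use the sign of $e$. The testing argument therefore applies, with an additional $o(1)$ for the laws outside $\mathcal P^\circ(\varepsilon)$. It gives a lower bound of order
$$
\vartheta/\varepsilon\ge c\,\ell^{-2}\min\{1,\ n^{-\alpha_p-\alpha_\eta}/\varepsilon\}. \qquad\square
$$
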